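# A SHORT CONVERGENCE PROOF FOR THE DISCRETE-TIME LQRE ALGORITHM

Claude

*Autonomous unpublished manuscript*

## Abstract

Each iteration of Nedeljković's LQRE algorithm for unconstrained discrete-time optimal control is shown to be a scaled gradient step in the offsets of an affine feedback law. This identity gives short proofs that the algorithm's optimality criterion is the usual first-order condition, that every iteration reduces the cost, and that every accumulation point is stationary. The dynamics and costs are assumed continuously differentiable, and the matrix functions chosen by the user continuous. Reduction and convergence also require the scaling matrices to be positive definite. The original proof uses this property too, and an example shows that it cannot be dropped.

## 1. Introduction

This paper gives a short, self-contained proof of the main results of Nedeljković [5] on the discrete-time LQRE algorithm. The algorithm is a first-order method which solves a Riccati equation and an auxiliary linear equation backwards in time, and then generates a new control by feedback. Theorem 1 of [5] says that its correction term vanishes exactly at the stationary controls. The convergence theorem says that the algorithm either stops at such a control or produces a sequence whose accumulation points are all stationary.

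The argument in [5] expands the cost increment, adds three telescoping identities and tracks several remainders. It then enlarges the state and refers to Appendix III of the continuous-time paper [4] for the convergence analysis.

Related results are known for differential dynamic programming (DDP), for which see Jacobson and Mayne [3]. Yakowitz and Rutherford [12] proved global convergence of DDP with an inexact line search. Roulet, Srinivasa, Fazel and Harchaoui [9] obtained rates for a variant of DDP by bounding the difference between its step and that of the iterative linear-quadratic regulator (iLQR). Recently Xu and Shames [11] treated a constrained version, using Lipschitz derivatives and uniform second-order remainder bounds. Our descriptions of [4] and [12] rely on [5] and [11], respectively.

The idea of using a feedback law as a change of variables is not ours. It underlies Hauser's projection operator [2] and the predictive control scheme of Rossiter, Kouvaritakis and Rice [8]. The closest work is that of Sforni, Spedicato, Notarnicola and Notarstefano [10]. For fixed gains and twice continuously differentiable data, they compute the gradient of the closed-loop cost by the recursion (4.1) below and prove that limit points of the resulting gradient method are stationary. Pfrommer, Simchowitz, Westenbroek, Matni and Tu [6] interpret iLQR updates as closed-loop gradient steps, and analyse a variant with changing gains by perturbation bounds. Our line search argument is of the classical kind due to Armijo [1] and Polak [7].

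What we add is an exact identification of the LQRE correction with a scaled closed-loop gradient, whether or not the matrices in the Riccati equation approximate the problem. The optimality criterion then says only that a change of variables preserves critical points. Moreover, when the gains are treated as arguments of the closed-loop cost, convergence follows from continuity and one derivative at one point. No uniform remainder bound, Lipschitz constant or outside convergence theorem is needed.

Two points in [5] need care. We correct misprints in the defining formulas (Remark 3.1). We also state as a hypothesis the positive definiteness of the matrices $V_k$. This is asserted and used in [5], but it does not follow from the assumptions listed there, and the convergence theorem fails without it (Remark 6.1).

Sections 2 and 3 describe the problem and the algorithm. Section 4 proves the gradient identity and the reduction of cost. The optimality criterion is proved in Section 5 and convergence in Section 6. Section 7, which is not needed for these results, treats linear-quadratic problems.

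## 2. Definitions and assumptions

A control is a point $u=(u_0,\dots,u_{N-1})$ with $u_k\in R^m$. Its states $x_k\in R^n$ and its cost are

$$x_{k+1}=f_k(x_k,u_k),\qquad J(u)=\sum_{k=0}^{N-1}L_k(x_k,u_k)+F(x_N), \tag{2.1}$$

where $x_0$ is given and $f_k$, $L_k$, $F$ are continuously differentiable. We call $u$ *stationary* if $\nabla J(u)=0$. Gradients are column vectors.

Put $H_k(\chi,\omega,\lambda)=L_k(\chi,\omega)+\lambda^Tf_k(\chi,\omega)$. We write $\nabla_xH_k(\lambda)$ and $\nabla_uH_k(\lambda)$ for its gradients in $\chi$ and $\omega$ at $(x_k,u_k,\lambda)$, and $f_{k,x}$, $f_{k,u}$ for the Jacobians of $f_k$ at $(x_k,u_k)$. The costate is defined by

$$\lambda_k=\nabla_xH_k(\lambda_{k+1}),\qquad \lambda_N=\nabla F(x_N). \tag{2.2}$$

The user of the algorithm chooses continuous matrix functions of $(\chi,\omega)$, namely $A_k,Q_k$ of size $n\times n$, $B_k$ of size $n\times m$, $P_k$ of size $m\times n$ and $R_k,D_k$ of size $m\times m$, together with a continuous $n\times n$ matrix function $Q_N(\chi)$. The matrices $Q_k$, $R_k$, $D_k$ and $Q_N$ are symmetric. The standard choice in [5] is $D_k=R_k$. Functions $g_k$ and $q_k$ are then defined by

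$$f_k=A_k\chi+B_k\omega+g_k,\qquad L_k=\tfrac12\chi^TQ_k\chi+\omega^TP_k\chi+\tfrac12\omega^TR_k\omega+q_k. \tag{2.3}$$

## 3. Statement of the algorithm

Let $u$ be the current control. With all matrix functions evaluated along its trajectory, set $S_N=Q_N$ and

$$\begin{aligned}
V_k&=D_k+B_k^TS_{k+1}B_k, & W_k&=P_k+B_k^TS_{k+1}A_k,\\
K_k&=V_k^{-1}W_k, & S_k&=Q_k+A_k^TS_{k+1}A_k-W_k^TK_k.
\end{aligned} \tag{3.1}$$

The matrices $S_k$ and $V_k$ are symmetric. Next define

$$\begin{aligned}
\rho_k(\chi,\omega)={}&\tfrac12x_k^TM_kx_k+\omega^T(P_k+B_k^TS_{k+1}A_k)\chi+\tfrac12\omega^T(R_k+B_k^TS_{k+1}B_k)\omega\\
&+g_k^TS_{k+1}(A_k\chi+B_k\omega+\tfrac12g_k)+q_k,
\end{aligned} \tag{3.2}$$

where $M_k=Q_k+A_k^TS_{k+1}A_k$. In (3.2), $x_k$ and $S_{k+1}$ are held fixed and everything else is evaluated at $(\chi,\omega)$. With the gradients of $\rho_k$ taken at $(x_k,u_k)$, where Section 4 shows that they exist, put

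$$\tau_k=u_k+K_kx_k,\qquad \phi_k=\nabla_x\rho_k-W_k^Tu_k,\qquad \psi_k=\nabla_u\rho_k-V_k\tau_k, \tag{3.3}$$

$$h_k=\phi_k-K_k^T\psi_k+(f_{k,x}-f_{k,u}K_k)^Th_{k+1},\qquad h_N=\nabla F(x_N)-S_Nx_N, \tag{3.4}$$

$$\beta_k=V_k^{-1}(\psi_k+f_{k,u}^Th_{k+1})+\tau_k,\qquad \Delta(u)=\sum_{k=0}^{N-1}\beta_k^TV_k\beta_k. \tag{3.5}$$

*The LQRE algorithm*

STEP 1. Choose an initial control $u$.

STEP 2. Compute (3.1)–(3.5). Stop if $\Delta(u)=0$; otherwise put $\varepsilon=1$.

STEP 3. Generate a trial control $\tilde u$ and its states $\tilde x_k$ by the law $\tilde u_k=u_k-\varepsilon\beta_k-K_k(\tilde x_k-x_k)$.

STEP 4. Let $E(u,\varepsilon)=J(\tilde u)-J(u)+\frac12\varepsilon\Delta(u)$. If $E(u,\varepsilon)<0$, replace $u$ by $\tilde u$ and return to Step 2. Otherwise halve $\varepsilon$ and return to Step 3.

The formulas make sense whenever the $V_k$ are invertible. For reduction and convergence we use, as [5] does, the condition

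**(V)** For every control $u$, the matrices $V_0,\dots,V_{N-1}$ are positive definite.

REMARK 3.1. These are formulas (3.1)–(3.11) of [5] with evident misprints corrected. The only correction needing comment is the factor $\frac12$ before the last $g_k$ in (3.2). It is missing from formula (3.8) of [5], but present in the cost expansions in Section 4 there, from which $\rho_k$ arises.

REMARK 3.2. Condition (V) holds if, everywhere,

$$Q_N\ge0,\qquad D_k>0,\qquad Z_k=\begin{bmatrix}Q_k&P_k^T\\P_k&D_k\end{bmatrix}\ge0.$$

Indeed, if $S_{k+1}\ge0$ then $V_k>0$, and $S_k\ge0$ because it is the Schur complement of $V_k$ in $Z_k+[A_k\ B_k]^TS_{k+1}[A_k\ B_k]$. In particular, (V) follows from the assumptions of [5] when $P_k=0$.

## 4. Proof of reduction of the cost

For arbitrary gains $G=(G_0,\dots,G_{N-1})$ and offsets $w=(w_0,\dots,w_{N-1})$, let $\Phi(G,w)$ be the cost of the control generated by the feedback law

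$$u_k=w_k-G_kx_k.$$

Being a finite composition of continuously differentiable maps, $\Phi$ is continuously differentiable.

Let $C_k(\chi)$ be the cost of following this law from state $\chi$ at stage $k$. Thus $C_N=F$ and $C_k(\chi)=L_k(\chi,\omega)+C_{k+1}(f_k(\chi,\omega))$ with $\omega=w_k-G_k\chi$. By the chain rule, the vectors $p_k=\nabla C_k(x_k)$ satisfy

$$p_k=\nabla_xH_k(p_{k+1})-G_k^T\nabla_uH_k(p_{k+1}),\qquad p_N=\nabla F(x_N). \tag{4.1}$$

The offset $w_k$ has no effect on $x_k$, on the earlier stage costs or on the function $C_{k+1}$. Hence

$$\nabla_{w_k}\Phi(G,w)=\nabla_uH_k(p_{k+1}). \tag{4.2}$$

Now the law in Step 3 is $\tilde u_k=(\tau_k-\varepsilon\beta_k)-K_k\tilde x_k$, and for $\varepsilon=0$ it generates $u$. Therefore

$$J(u)=\Phi(K,\tau),\qquad J(\tilde u)=\Phi(K,\tau-\varepsilon\beta). \tag{4.3}$$

So the algorithm searches along a straight line in the offsets. The following lemma identifies its direction.

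LEMMA. *If the $V_k$ are invertible, then $\nabla_{w_k}\Phi(K,\tau)=V_k\beta_k$ for every $k$.*

PROOF. Substituting (2.3) into $L_k+\frac12f_k^TS_{k+1}f_k$ gives (3.2) with $\frac12\chi^TM_k\chi$ as its first term. Thus

$$\rho_k=L_k+\tfrac12f_k^TS_{k+1}f_k-\tfrac12(\chi-x_k)^TM_k(\chi,\omega)(\chi+x_k).$$

Since $M_k$ is continuous, the last term is differentiable at $(x_k,u_k)$. Its gradient there is zero in $\omega$ and, by (3.1), is $-(S_k+W_k^TK_k)x_k$ in $\chi$. From (3.3) we get, for every $y\in R^n$,

$$\phi_k+W_k^T\tau_k+f_{k,x}^Ty=\nabla_xH_k(y+S_{k+1}x_{k+1})-S_kx_k, \tag{4.4}$$

$$\psi_k+V_k\tau_k+f_{k,u}^Ty=\nabla_uH_k(y+S_{k+1}x_{k+1}). \tag{4.5}$$

Take $y=h_{k+1}$ and subtract $K_k^T$ times (4.5) from (4.4). Since $K_k^TV_k=W_k^T$, the left side becomes $h_k$, by (3.4). Hence $h_k+S_kx_k$ satisfies (4.1) with $G=K$, including the terminal condition, and so equals $p_k$. Equation (4.5) now reads $V_k\beta_k=\nabla_uH_k(p_{k+1})$, and (4.2) completes the proof. ∎

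By (4.3) and the lemma, $E(u,0)=0$ and $\partial_\varepsilon E(u,0)=-\frac12\Delta(u)$. Consequently,

$$\Delta(u)>0\quad\Longrightarrow\quad E(u,\varepsilon)<0\ \text{ for all sufficiently small }\varepsilon>0. \tag{4.6}$$

Under (V) we have $\Delta(u)\ge0$, with equality exactly when $\beta=0$. Thus, unless the algorithm stops, it accepts a step after finitely many halvings, and that step strictly reduces the cost.

## 5. The optimality criterion

THEOREM 1. *Under the assumptions of Section 2, let $u$ be a control at which the $V_k$ are invertible. The following are equivalent:*

(i) *$\beta_k=0$ for all $k$;*

(ii) *$u$ is stationary;*

(iii) *$\nabla_uH_k(\lambda_{k+1})=0$ for all $k$.*

PROOF. Fix the gains $K$ computed at $u$. To any control $v$, with states $x_k(v)$, assign the offsets $w_k=v_k+K_kx_k(v)$. This map is continuously differentiable, and so is its inverse, which consists of running the feedback law. It sends $u$ to $\tau$, and $J(v)=\Phi(K,w)$. Hence $\nabla J(u)=0$ if and only if $\nabla_w\Phi(K,\tau)=0$, which by the lemma is (i).

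With $G=0$ we have $\Phi(0,\cdot)=J$, and (4.1) becomes (2.2). So (4.2) gives $\nabla_{u_k}J(u)=\nabla_uH_k(\lambda_{k+1})$, and (ii) is equivalent to (iii). ∎

REMARK 5.1. In [5], condition (iii) is written as $\psi_k+V_k\tau_k+f_{k,u}^T\nu_{k+1}=0$, where $\nu_N=h_N$ and $\nu_k=\phi_k+W_k^T\tau_k+f_{k,x}^T\nu_{k+1}$. This is the same condition. With $y=\nu_{k+1}$, (4.4) shows that $\nu_k+S_kx_k$ solves (2.2), and (4.5) then identifies the expression with $\nabla_uH_k(\lambda_{k+1})$.

## 6. Proof of convergence

Let $u(0),u(1),\dots$ be the controls produced by the algorithm. For the existence of accumulation points we use the hypothesis of [5],

**(H1)** $J(u)\to\infty$ as $|u|\to\infty$.

THEOREM 2. *Let the assumptions of Section 2 and (V) hold, and let $u(0)$ be arbitrary. Each iteration is completed after finitely many halvings and strictly reduces $J$. Either the algorithm stops at a stationary control, or the sequence $\{u(i)\}$ is infinite and all its accumulation points are stationary. In the latter case, if (H1) holds, the sequence is bounded, it has accumulation points, and $\nabla J(u(i))\to0$.*

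PROOF. The first assertion was proved in Section 4. By (V) and Theorem 1, $\Delta$ is zero at stationary controls and positive elsewhere. This settles the case in which the algorithm stops.

The states and the quantities $V$, $K$, $\tau$ are continuous in $u$, by their definitions. So is $\beta$, by the lemma. Hence $\Delta$ is continuous and, by (4.3), so is $E(\cdot,\varepsilon)$ for each fixed $\varepsilon$.

Suppose that $u^*$ is an accumulation point with $\Delta(u^*)>0$. By (4.6), there is an $\varepsilon^*\in\{1,\frac12,\frac14,\dots\}$ with $E(u^*,\varepsilon^*)<0$. The set

$$\Omega=\{u:\ E(u,\varepsilon^*)<0,\ \ \Delta(u)>\tfrac12\Delta(u^*)\}$$

is then an open neighbourhood of $u^*$. Whenever $u(i)\in\Omega$, the halving ends at some $\varepsilon\ge\varepsilon^*$, so the cost falls by at least $\frac14\varepsilon^*\Delta(u^*)$. This happens infinitely often and the cost never rises, so $J(u(i))\to-\infty$. But a subsequence of the costs tends to $J(u^*)$, a contradiction.

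Under (H1) the iterates lie in the compact set $\{u:J(u)\le J(u(0))\}$. Every subsequence therefore has a further subsequence converging to a stationary control, and so $\nabla J(u(i))\to0$. ∎

The same proof applies if Step 4 uses the test $E\le0$.

REMARK 6.1. Condition (V) cannot be replaced by the sign conditions $Q_k,Q_N\ge0$ and $R_k,D_k>0$ of [5]. Take $N=2$, $n=m=1$, $f_k=\omega$, $L_k=\frac12\omega^2$ and $F=0$, so that $J(u)=\frac12|u|^2$. Choose $A_k=Q_k=Q_N=0$, $B_k=R_k=D_k=1$ and $P_k=\sqrt2$. Then $V_1=1$, $K_1=\sqrt2$, $S_1=-2$ and $V_0=-1$. The lemma gives $V_1\beta_1=u_1$ and $V_0\beta_0=u_0-\sqrt2u_1$, whence

$$\Delta(u)=u_1^2-(u_0-\sqrt2u_1)^2.$$

Started at the nonstationary control $(1+\sqrt2,1)$, the algorithm stops at once.

REMARK 6.2. The matrices $D=(D_0,\dots,D_{N-1})$ may also be chosen afresh at each iteration from a compact set $\mathcal D$, provided that (V) holds for every $D\in\mathcal D$. Any accumulation point $u^*$ then extends to an accumulation point $(u^*,D^*)$ of the pairs $(u(i),D(i))$. The proof applies with $\Delta$ and $E(\cdot,\varepsilon)$ regarded as continuous functions of the pair.

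## 7. Linear-quadratic problems

The lemma also yields the one-step property stated in Remarks 4.1 and 4.2 of [5]. Suppose that the matrices are constant, that $D_k=R_k$ and that (V) holds. Suppose also that $g_k$ is constant, and that $q_k$ and $F(\chi)-\frac12\chi^TQ_N\chi$ are affine.

An increment $d$ of the offsets produces increments $\delta u_k=d_k-K_k\delta x_k$ and $\delta x_{k+1}=A_k\delta x_k+B_k\delta u_k$, with $\delta x_0=0$. Hence $\Phi(K,\cdot)$ is a quadratic polynomial. Completing the square by means of (3.1) gives

$$\delta x_k^TQ_k\delta x_k+2\delta u_k^TP_k\delta x_k+\delta u_k^TR_k\delta u_k
=d_k^TV_kd_k+\delta x_k^TS_k\delta x_k-\delta x_{k+1}^TS_{k+1}\delta x_{k+1}.$$

Summing over $k$ and adding $\delta x_N^TQ_N\delta x_N$, we find that the quadratic part of the cost increment is $\frac12\sum d_k^TV_kd_k$. The lemma supplies the linear part, so

$$\Phi(K,\tau+d)=J(u)+\sum_{k=0}^{N-1}\left(d_k^TV_k\beta_k+\tfrac12d_k^TV_kd_k\right). \tag{7.1}$$

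The minimum is attained at $d=-\beta$. Since every control arises from some choice of offsets, the trial control with $\varepsilon=1$ is optimal.

By (7.1), $E(u,\varepsilon)=\frac12\varepsilon(\varepsilon-1)\Delta(u)$. The optimal trial control is therefore accepted by the test $E\le0$, but not by the strict test printed in [5]. With the test $E\le0$, the algorithm solves these problems in one iteration.
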